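\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{The Adaptive Reflected Gradient Method without Summability: Larger Safeguards and Last-Iterate Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study Shehu's parameter-free reflected gradient method for monotone Lipschitz variational inequalities in Hilbert space. Its weak convergence is known for a safeguard constant $\kappa\le1/6$, summable step growth and a summable filter. We prove that the same algorithm converges for every $\kappa<\kappa_*$, where $\kappa_*=1/2$ in general and $\kappa_*=1/\sqrt3$ without constraints, and that the growth and filter parameters need only tend to zero. The residual of the last iterate is $O(k^{-\alpha})$ for every $\alpha<\frac12(1-\kappa^2/\kappa_*^2)^2$, and convergence is $R$-linear under an error bound. The constant $1/\sqrt3$ is optimal. Vanishing growth cannot be replaced by constant growth: for every $\kappa>1/3$ and every fixed growth factor larger than one, the method can cycle. For $\kappa\le1/6$, constant growth by five percent is admissible and the operator need only be Lipschitz on bounded sets. The proofs compare the iterates with an average of time shifts of the monotone flow.
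\end{abstract}

\section{Introduction}
\subsection{The problem and the method}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$, with normal cone $N_C$, and let $B\colon\HH\to\HH$ be monotone. We seek a point of
\[
S=\{z\in C:\ \ip{B(z)}{x-z}\ge0\ \ \forall x\in C\},
\]
and measure accuracy by $\res(x)=\dist(0,B(x)+N_C(x))$.

Shehu \cite{shehu} proposed the following method, which calls $B$ once and projects once per iteration. Choose $u_0=x_0\in C$, $\lambda_0>0$, a safeguard $\kappa>0$, growth parameters $\omega_k\ge0$ and filter parameters $\beta_k\in[0,\frac14]$. Then iterate
\begin{equation}\label{eq:scheme}
\begin{aligned}
u_k&=x_k+(1-\beta_k)(x_k-x_{k-1})+\beta_k(x_k-u_{k-1})&&(k\ge1),\\
\lambda_k&=\min\{\lambda_0,\ (1+\omega_k)\lambda_{k-1},\ \kappa/\ell_k\}&&(k\ge1),\\
x_{k+1}&=P_C(x_k-\lambda_kB(u_k))&&(k\ge0).
\end{aligned}
\end{equation}
Here $\ell_k=\|B(u_k)-B(u_{k-1})\|/\|u_k-u_{k-1}\|$, with $0/0=0$ and $\kappa/0=\infty$. Our indices for $\omega$ and $\ell$ are shifted by one from those of \cite{shehu}.

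The main result of that paper, \cite[Theorem 8.5]{shehu}, is the first row of Table~\ref{tab}. Its proof uses summable growth to obtain steps of bounded variation. This restricts adaptivity: after a deep cut, the step can never recover by more than the fixed factor $\prod_k(1+\omega_k)$.

\begin{table}[ht]
\centering\footnotesize
\caption{Conditions for weak convergence of \eqref{eq:scheme}, and last-iterate residual rates.}\label{tab}
\begin{tabular}{@{}llllll@{}}
\toprule
result & Lipschitz & safeguard & growth & filter & rate\\
\midrule
\cite[Thm 8.5]{shehu} & globally & $\kappa\le1/6$ & $\sum\omega_k<\infty$ & $\sum\beta_k<\infty$ & none\\
Thm \ref{thm:main} & globally & $\kappa<1/2$ & $\omega_k\to0$ & $\beta_k\to0$ & $k^{-(1-4\kappa^2)^2/2+o(1)}$\\
same, $C=\HH$ & globally & $\kappa<1/\sqrt3$ & $\omega_k\to0$ & $\beta_k\to0$ & $k^{-(1-3\kappa^2)^2/2+o(1)}$\\
Thm \ref{thm:geo} & on bounded sets & $\kappa\le1/6$ & $\omega_k\le1/20$ & $\beta_k\to0$ & polynomial\\
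\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item \textbf{No summability, and three times the safeguard.} Theorem~\ref{thm:main} allows arbitrary null sequences $\omega_k,\beta_k$ and every $\kappa<1/2$. This covers the experimental value $\kappa=0.3$, whose justification is left open in \cite{shehu}. For $C=\HH$ the range is $\kappa<1/\sqrt3$, which is sharp.
\item \textbf{Rates for the last iterate.} We obtain an explicit exponent that is independent of the Lipschitz constant and tends to $1/2$ as $\kappa\to0$. Under an error bound the rate is $R$-linear, which answers the open problem on error bounds in \cite{shehu}.
\item \textbf{Geometric growth and local Lipschitz continuity.} Throughout the original range $\kappa\le1/6$, Theorem~\ref{thm:geo} permits geometric growth and drops global Lipschitz continuity. A polynomial last-iterate rate still holds.
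\item \textbf{An obstruction above $1/3$.} For $\kappa>1/3$ no constant growth parameter $\omega>0$, however small, works on all problems (Theorem~\ref{thm:cycle}).
\end{enumerate}

\subsection{Related work}
Malitsky \cite{mal15} introduced the reflected gradient method for constant steps $\lambda<(\sqrt2-1)/L$, along with an adaptive version that may project twice. Modified schemes with variable steps and one projection appear in \cite{mainge,yang}. The constant-step range was later enlarged to $1/(2L)$; see the account in \cite[Section 1.1]{chang}. Without constraints the method coincides with Popov's, for which we recall the bound $1/(\sqrt3L)$ from \cite{ntv}. We therefore claim neither constant as new for fixed steps. What is new is that they remain valid when the step is controlled only by consecutive secants and has unbounded variation.

Geometric growth under local Lipschitz continuity is available for other one-call iterations. These include golden ratio methods \cite{mal20,soe}, an averaged reflected method \cite{chang}, and the forward-reflected-backward variants of Ou, Themelis and Latafat \cite{ou}, whose safeguard is $1/5$ or, in a refined version, any number below $\sqrt6/10$. Under plain monotonicity, the rates we know for these methods concern averages or the best iterate. For the last iterate, Cai and Zheng \cite{cai} prove $O(k^{-1/2})$ for the reflected method with a fixed step chosen from $L$. Shen and K{\i}l{\i}n\c{c}-Karzan \cite{shen} prove $o(k^{-1/2})$ for a parameter-free extragradient method. That rate is faster than ours, but it uses two evaluations and two projections per iteration, and backtracking in the locally Lipschitz case.

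Two ideas in our proof have earlier sources. Comparing discrete iterates with a contraction semigroup is classical \cite{kobayashi}. Passing from suffix sums to the last iterate follows the pattern of Shamir and Zhang \cite{shamir}. We combine them to show that step cuts cannot cancel the dissipation.

\medskip\noindent\emph{Organization.} Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:lem} proves the comparison lemmas. Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:geo} treats geometric growth and its failure, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\begin{assumption}\label{ass}
$B\colon\HH\to\HH$ is monotone and Lipschitz on bounded sets, and $S\ne\emptyset$.
\end{assumption}

The operator $B+N_C$ is then maximally monotone, so its graph is sequentially weak-strong closed \cite{bc}. We use two further standard facts.

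\emph{The flow} \cite[Theorem 3.1]{brezis}. Every $x\in C$ is the initial value of a Lipschitz curve $p\colon[0,\infty)\to C$ such that, almost everywhere, $-p'\in B(p)+N_C(p)$ and $\|p'\|\le\res(x)$. The distance between two such \emph{trajectories} is nonincreasing. Points of $S$ are constant trajectories, so every trajectory is bounded.

\emph{Opial's lemma} \cite[Lemma 2.47]{bc}. If $\|x_k-z\|$ converges for every $z\in S$, and all weak sequential cluster points of $(x_k)$ lie in $S$, then $(x_k)$ converges weakly to a point of $S$.

Replacing $B$ by $\lambda_0B$, we assume $\lambda_0=1$ in the convergence proofs. We also assume $B(x_0)\ne0$, since otherwise the iterates are constant. Put $d_0=\nu_0=0$ and
\begin{gather*}
g_k=B(u_k),\quad d_k=x_k-x_{k-1},\quad e_k=u_k-x_k,\quad v_k=2d_k-d_{k-1},\\
\rho_k=\lambda_k/\lambda_{k-1},\quad\delta_k=|\lambda_k-\lambda_{k-1}|,\quad y_k=\rho_kd_k-\lambda_k(g_k-g_{k-1}),\\
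\nu_{k+1}=-g_k-d_{k+1}/\lambda_k\in N_C(x_{k+1}),\quad r_k=B(x_k)+\nu_k .
\end{gather*}
Then $e_k=d_k-\beta_ke_{k-1}$ and $\res(x_k)\le\|r_k\|$. Define the \emph{energy} and its sums by
\[
E_0=\|g_0\|^2,\qquad E_k=\tfrac12\|d_k\|^2+\tfrac12E_{k-1},\qquad\EE_{s,n}=\sum_{k=s}^nE_k .
\]
Directly from the definition,
\begin{equation}\label{eq:E}
0<E_{k-1}\le2E_k,\qquad\sum_{k=s}^n\|d_k\|^2=\EE_{s,n}+E_n-E_{s-1}.
\end{equation}
The dissipation of step $k$ is recorded by
\[
\Phi_k=-\|d_{k+1}\|^2-2\lambda_k\ip{g_k}{d_{k+1}-e_k},\qquad
\varphi_k=-\|d_{k+1}\|^2+2\ip{y_k}{d_{k+1}-d_k}.
\]

\emph{Conventions.} In the lemmas, $\kappa\le1$, $0<\eta\le\frac1{10}$, and for all large $k$ we have $\beta_k\le\eta$ and $\omega_k\le\frac1{10}$. The meaning of ``large'' may depend on the run and on $\eta$. The letter $K$ denotes a constant that may change from line to line. It depends only on $\kappa$ and, once a Lipschitz constant $L$ has been introduced, on $L$.

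\begin{lemma}[one-step bounds]\label{lem:one}
For all $k$ we have $\|e_k\|\le K\sqrt{E_k}$. For all large $k$,
\begin{gather}
\|y_k-\rho_kd_k\|\le\kappa\|v_k\|+K\eta\sqrt{E_k},\qquad\ip{y_k-d_{k+1}}{d_{k+1}}\ge0,\label{eq:y}\\
E_{k+1}\le KE_k,\qquad\Phi_k\le\varphi_k+K\eta E_k.\label{eq:Phi}
\end{gather}
If $B$ is $L$-Lipschitz on a set containing all $x_k$ and $u_k$, then for all $k\ge0$,
\begin{equation}\label{eq:L}
\lambda_k\ge\min\{1,\kappa/L\},\qquad\|r_k\|\le K\sqrt{E_k}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:E}, $\|e_k\|\le\sum_{j\le k}4^{j-k}\|d_j\|\le K\sqrt{E_k}$. The first bound in \eqref{eq:y} follows from $\lambda_k\ell_k\le\kappa$ and
\[
u_k-u_{k-1}=v_k-\beta_ke_{k-1}+\beta_{k-1}e_{k-2}.
\]
Next,
\begin{equation}\label{eq:ynu}
y_k=-\lambda_k(g_k+\nu_k)=d_{k+1}+\lambda_k(\nu_{k+1}-\nu_k).
\end{equation}
Monotonicity of $N_C$ gives the second bound in \eqref{eq:y}. Consequently
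\[
\|d_{k+1}\|^2+\lambda_k^2\|\nu_{k+1}-\nu_k\|^2\le\|y_k\|^2\le KE_k,
\]
and $E_{k+1}\le KE_k$.

Let $T_k=\lambda_k|\ip{\nu_k}{e_{k-1}}|$. We have
\[
\ip{\nu_{k+1}}{e_k}=\ip{\nu_{k+1}-\nu_k}{e_k}+\ip{\nu_k}{d_k}-\beta_k\ip{\nu_k}{e_{k-1}}
\]
and $0\le\ip{\nu_k}{d_k}\le\ip{\nu_k-\nu_{k-1}}{d_k}$. Hence $T_{k+1}\le KE_k+\frac14T_k$. Thus $T_{k+1}/E_{k+1}\le K+\frac12T_k/E_k$, and $T_k\le KE_k$ for large $k$. By \eqref{eq:ynu},
\[
\Phi_k=\varphi_k+2\lambda_k\ip{\nu_k}{d_{k+1}-d_k}+2\beta_k\ip{y_k+\lambda_k\nu_k}{e_{k-1}}.
\]
The middle term is nonpositive because $x_{k\pm1}\in C$. This proves \eqref{eq:Phi}.

Finally, $\ell_k\le L$ gives the lower bound on $\lambda_k$ by induction. The bound on $r_k$ follows from $r_0=g_0$, $r_k=B(x_k)-B(u_{k-1})-d_k/\lambda_{k-1}$ and $x_k-u_{k-1}=d_k-e_{k-1}$.
\end{proof}

\section{Two comparison lemmas}\label{sec:lem}
The first lemma compares the last term of a sum with the whole sum.

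\begin{lemma}[suffix sums]\label{lem:suffix}
Let $K_1\ge1$. If $\EE_{s,n}\le K_1(n-s+1)E_s$ for $n-N\le s<n$, then
\[
E_n\le(1+N/2)^{-1/K_1}\,\EE_{n-N,n}.
\]
\end{lemma}
\begin{proof}
We have $\EE_{s+1,n}=\EE_{s,n}-E_s\le\bigl(1-\frac1{K_1(n-s+1)}\bigr)\EE_{s,n}$. Multiply these inequalities and use $\sum_{j=2}^{N+1}1/j\ge\log(1+N/2)$.
\end{proof}

The second lemma compares the iterates with a trajectory $p$. Fix a starting index $s$ and put $t_k=\sum_{j=s}^{k-1}\lambda_j$. Let $x(t)$ be the piecewise affine curve with $x(t_k)=x_k$. For $\tau\ge10$, let $\mu$ be the probability measure $\tau^{-1}e^{-\sigma/\tau}d\sigma$ on $[0,\infty)$, and set
\[
q=-p',\qquad\bar q(t)=\int q(t+\sigma)\,d\mu(\sigma),\qquad
\Psi_k=2\int_{t_k}^{t_{k+1}}\ip{\bar q(t)}{x(t)-u_k}\,dt .
\]

\begin{lemma}[comparison with the averaged flow]\label{lem:flow}
Suppose $\|q\|\le Q$ almost everywhere. For all large $s$ and all $n\ge s$,
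\[
\int\|x_{n+1}-p(t_{n+1}+\sigma)\|^2d\mu\le\int\|x_s-p(\sigma)\|^2d\mu+J+\sum_{k=s}^n(\Phi_k+\Psi_k),
\]
where $J=16\sum_{j<s}4^{j-s}(Q+\|r_j\|)(\|x_j-p(0)\|+2\tau Q)$.
\end{lemma}
\begin{proof}
\emph{Step 1 (one interval).} The affine function
\[
f_t(w)=\ip{q(t)-B(p(t))}{p(t)-w}
\]
is nonnegative on $C$. For $t\in(t_k,t_{k+1})$ we have $x'=-g_k-\nu_{k+1}$. Evaluating $x$ at $t$ and $p,q$ at $t+\sigma$, we get almost everywhere
\begin{align*}
\tfrac12\tfrac d{dt}\|x-p\|^2={}&\ip{x'}{x-x_{k+1}}-\ip{\nu_{k+1}}{x_{k+1}-p}-\ip{g_k}{x_{k+1}-u_k}\\
&-\ip{g_k-q}{u_k-p}+\ip q{x-u_k}.
\end{align*}
Here $\ip{\nu_{k+1}}{x_{k+1}-p}\ge0$. Monotonicity of $B$ gives $\ip{g_k-q}{u_k-p}\ge f_{t+\sigma}(u_k)$. Put
\[
\bar f_t=\int f_{t+\sigma}\,d\mu(\sigma),\qquad F_k=\int_{t_k}^{t_{k+1}}\bar f_t\,dt .
\]
Integration shows that $\int\|x(t)-p(t+\sigma)\|^2d\mu$ increases over $[t_k,t_{k+1}]$ by at most $\Phi_k+\Psi_k-2F_k(u_k)$. It remains to prove $\sum_{k=s}^nF_k(u_k)\ge-J/2$. This needs an argument because $u_k$ may lie outside $C$.

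\medskip\noindent\emph{Step 2 (the effect of averaging).} For $w\in C$, the function
\[
e^{-t/\tau}\bar f_t(w)=\tau^{-1}\int_t^\infty e^{-\sigma/\tau}f_\sigma(w)\,d\sigma
\]
is nonincreasing. Since all steps are at most $1$,
\[
0\le F_{k+1}(w)\le\rho_{k+1}e^{2/\tau}F_k(w)\le\tfrac32F_k(w)\qquad(w\in C,\ k\ge s).
\]
Unrolling $u_k=2x_k-(1-\beta_k)x_{k-1}-\beta_ku_{k-1}$ gives an affine combination
\[
u_k=2x_k+\sum_{j<k}m_{kj}x_j,\qquad|m_{kj}|\le(1+\beta_{j+1})\beta_{j+2}\cdots\beta_k .
\]
For $j\ge s$, the bound $\beta_i\le\frac1{10}$ yields $\sum_{k>j}|m_{kj}|(\frac32)^{k-j}\le1.65/0.85<2$. For $j<s$, we use $|m_{kj}|\le5\cdot4^{j-k}$ to get $\sum_{k\ge s}|m_{kj}|(\frac32)^{k-s}\le8\cdot4^{j-s}$. As each $F_k$ is affine,
\[
\sum_{k=s}^nF_k(u_k)\ge-8\sum_{j<s}4^{j-s}F_s(x_j).
\]
Monotonicity of $B$ and $\nu_j\in N_C(x_j)$ give
\[
f_t(x_j)\le\ip{q(t)-r_j}{p(t)-x_j}\le(Q+\|r_j\|)(\|x_j-p(0)\|+tQ).
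\]
Hence $F_s(x_j)\le(Q+\|r_j\|)(\|x_j-p(0)\|+2\tau Q)$, which completes the proof.
\end{proof}

We use two choices of $p$. Suppose \eqref{eq:L} holds. By \eqref{eq:E}, $\|r_j\|+\|x_j-x_s\|\le K2^{(s-j)/2}\sqrt{E_s}$ for $j\le s$. The constant trajectory at $z\in S$ has $Q=0$ and gives
\begin{equation}\label{eq:fixed}
\|x_{n+1}-z\|^2\le\bigl(\|x_s-z\|+K\sqrt{E_s}\bigr)^2+\sum_{k=s}^n\Phi_k .
\end{equation}
The trajectory with $p(0)=x_s$ has $Q=\|r_s\|\le K\sqrt{E_s}$ and gives
\begin{equation}\label{eq:moving}
\int\|x_{n+1}-p(t_{n+1}+\sigma)\|^2d\mu\le K\tau^2E_s+\sum_{k=s}^n(\Phi_k+\Psi_k),\qquad|\Psi_k|\le K\sqrt{E_sE_k}.
\end{equation}

\section{Vanishing growth: main result and proof}\label{sec:main}
Let $\kappa_*=1/\sqrt3$ if $C=\HH$ and $\kappa_*=1/2$ otherwise. Put $c=1-\kappa^2/\kappa_*^2$.

\begin{theorem}\label{thm:main}
Let $B$ be monotone and $L$-Lipschitz, $S\ne\emptyset$, $0<\kappa<\kappa_*$ and $0<\alpha<c^2/2$. There is $\eta>0$, depending only on $\kappa$, $\lambda_0L$ and $\alpha$, such that every run of \eqref{eq:scheme} with $\omega_k,\beta_k\le\eta$ for all large $k$ has the following properties.
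\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $(x_k)$ converges weakly to a point of $S$, and
\[
\sum_k\bigl(\|x_{k+1}-x_k\|^2+\|u_k-x_k\|^2+\res(x_k)^2\bigr)<\infty .
\]
\item $\res(x_k)=O(k^{-\alpha})$.
\item If $\dist(x_k,S)=O(\res(x_k))$, then $(x_k)$ converges strongly and $R$-linearly.
\end{enumerate}
In particular, if $\omega_k\to0$ and $\beta_k\to0$, these conclusions hold for every $L$, every $\lambda_0>0$ and every $\alpha<c^2/2$.
\end{theorem}

\begin{proof}
Throughout, $s$ is large and $n\ge s$. We decrease $\eta$ finitely many times. The steps lie in $(0,1]$ and increase by at most $\eta$ at a time, so
\begin{equation}\label{eq:var}
\sum_{k=s}^n\delta_k\le1+2\eta(n-s+1).
\end{equation}

\medskip\noindent\emph{Step 1 (dissipation up to step changes).} We claim that
\begin{equation}\label{eq:diss}
\sum_{k=s}^n\Phi_k\le-c\,\EE_{s,n}+KR_n,\qquad R_n:=E_s+\sum_{k=s}^n(\eta+\delta_k)E_k .
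\end{equation}
By \eqref{eq:Phi}, it suffices to prove this for $P_n=\sum_{k=s}^n\varphi_k$. Write $D_k=\|d_k\|^2$ and $b_k=\|d_k-d_{k-1}\|^2$, so that
\begin{equation}\label{eq:v}
\|v_k\|^2=2D_k-D_{k-1}+2b_k .
\end{equation}
Let $\preceq$ denote inequality up to an additive term $K(\eta+\delta_k)E_k$. By \eqref{eq:L}, $|\rho_k-1|\le K\delta_k$. Hence \eqref{eq:y} gives $\|y_k-d_k\|^2\preceq\kappa^2\|v_k\|^2$.

\emph{General $C$, with $c=1-4\kappa^2$.} Put $w=(1+2\kappa)d_{k+1}-d_k$. Add $4\kappa\ip{y_k-d_{k+1}}{d_{k+1}}\ge0$ to $\varphi_k$ and apply Young's inequality:
\begin{align*}
\varphi_k&\le-(1+4\kappa)D_{k+1}+2\ip{d_k}w+\tfrac12\|w\|^2+2\|y_k-d_k\|^2\\
&\preceq-\kappa(1-2\kappa)D_{k+1}-(1-\kappa)D_k-(\tfrac12+\kappa)b_{k+1}+2\kappa^2\|v_k\|^2 .
\end{align*}
Since $\frac12+\kappa\ge4\kappa^2$, identity \eqref{eq:v} yields
\[
\varphi_k\preceq-cD_k+W_k-W_{k+1},\qquad W_k=2\kappa^2\|v_k\|^2+(\kappa-6\kappa^2)D_k .
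\]
The quantity $W_{k+1}$ can be negative. At the last index $k=n$ we therefore use instead
\[
\varphi_k\le\|y_k-d_k\|^2-D_k\preceq\kappa^2\|v_k\|^2-D_k\le-cD_k+W_k ,
\]
where the last inequality holds because $\kappa\ge2\kappa^2$. Summing, and using $|W_s|\le KE_s$ and \eqref{eq:E}, proves \eqref{eq:diss}.

\emph{$C=\HH$, with $c=1-\chi$ and $\chi=3\kappa^2<1$.} Now $y_k=d_{k+1}$, so $b_{k+1}\preceq\kappa^2\|v_k\|^2$. With $W_k=\chi(2b_k-D_{k-1})$,
\[
\varphi_k=b_{k+1}-D_k\preceq-2b_{k+1}-D_k+\chi\|v_k\|^2\le-cD_k+W_k-W_{k+1}.
\]
Moreover $W_{n+1}\ge\chi\varphi_n$. With $P_{s-1}=0$, this gives
\[
P_n+\chi(P_n-P_{n-1})\le-c\sum_{k=s}^nD_k+KR_n .
\]
Put $\theta=\chi/(1+\chi)\le\frac12$. Since $R_n$ is nondecreasing, solving the recursion gives
\[
P_n\le-c\sum_{k=s}^n(1-\theta^{n-k+1})D_k+KR_n .
\]
Finally $\sum_{k=s}^n\theta^{n-k+1}D_k\le E_n$, so \eqref{eq:E} again proves \eqref{eq:diss}.

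\medskip\noindent\emph{Step 2 (the energy cannot concentrate at the cuts).} A single $\delta_k$ need not be small, and $\sum_k\delta_k$ may diverge. We show nevertheless that for every $\varepsilon>0$ there is a constant $K_\varepsilon$ such that, for $\eta$ small enough,
\begin{equation}\label{eq:nc}
E_n+\sum_{k=s}^n\delta_kE_k\le\varepsilon\,\EE_{s,n}+K_\varepsilon E_s .
\end{equation}
Combine \eqref{eq:moving} at $\tau=10$ with \eqref{eq:diss} and $|\Psi_k|\le\frac c4E_k+KE_s$. For small $\eta$,
\begin{equation}\label{eq:crude}
\int\|x_{n+1}-p(t_{n+1}+\sigma)\|^2d\mu+\frac c2\EE_{s,n}\le K(n-s+1)E_s+K\sum_{k=s}^n\delta_kE_k .
\end{equation}
For $k>s$ we have $E_k\le KE_{k-1}\le K\EE_{s,k-1}$. Thus
\[
\EE_{s,n}\le K(n-s+1)E_s+K\sum_{k=s+1}^n\delta_k\EE_{s,k-1}.
\]
Fix an integer $N$ and let $\eta\le1/(N+1)$. By \eqref{eq:var}, the sum of $\delta_k$ over $N+1$ consecutive large indices is at most $3$. For $n-s\le N$, the discrete Gronwall inequality therefore gives
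\[
\EE_{s,n}\le K(n-s+1)E_s\prod_{k=s+1}^n(1+K\delta_k)\le K_1(n-s+1)E_s ,
\]
with $K_1\ge1$ \emph{independent of $N$}. This holds for every large starting index. Lemma~\ref{lem:suffix} now gives, for $k\ge s+N$,
\[
E_k\le\theta_N\EE_{k-N,k},\qquad\theta_N=(1+N/2)^{-1/K_1}.
\]
For $s\le k<s+N$ we have $E_k\le K^NE_s$. Exchanging the order of summation, we bound the left side of \eqref{eq:nc} by $4\theta_N\EE_{s,n}+4K^NE_s$. Choosing $N$ with $4\theta_N\le\varepsilon$ proves \eqref{eq:nc}.

\medskip\noindent\emph{Step 3 (weak and linear convergence).} Insert \eqref{eq:diss} and \eqref{eq:nc}, with a fixed small $\varepsilon$, into \eqref{eq:fixed}. For every $z\in S$,
\begin{equation}\label{eq:master}
\|x_{n+1}-z\|^2+\frac c2\EE_{s,n}\le\bigl(\|x_s-z\|+K\sqrt{E_s}\bigr)^2 .
\end{equation}
Thus $(x_k)$ is bounded and $\sum_kE_k<\infty$. Lemma~\ref{lem:one} gives the summability in (a). Letting $n\to\infty$ and then $s\to\infty$ gives $\limsup_k\|x_k-z\|\le\liminf_k\|x_k-z\|$. Since $r_k\in(B+N_C)(x_k)$ and $r_k\to0$, every weak sequential cluster point lies in $S$. Opial's lemma proves (a).

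Under the hypothesis of (c), take $z=P_Sx_s$ in \eqref{eq:master}. This gives $\EE_{s,\infty}\le K'E_s$ for some $K'>1$ and all large $s$. Hence $\EE_{s+1,\infty}\le(1-1/K')\EE_{s,\infty}$. The increments $d_k$ therefore decay geometrically, which proves (c).

\medskip\noindent\emph{Step 4 (the speed of the averaged flow).} The bound $Q\le K\sqrt{E_s}$ involves $L$. To remove $L$ from the exponent, we estimate $\bar q$ by the observed displacement.

Let $p(0)=x_s$, fix an integer $m\ge4$, and put $T=t_{s+m}\in[m/K,m]$. By \eqref{eq:crude}, \eqref{eq:nc} and $\|p'\|\le Q$,
\[
\|x_{s+m}-p(T)\|\le K\sqrt{mE_s}.
\]
The distance between the trajectories $p(\cdot+T)$ and $p$ is nonincreasing, so
\[
\|p(t+T)-p(t)\|\le\|x_{s+m}-x_s\|+K\sqrt{mE_s}\qquad(t\ge0).
\]
From now on take $\tau=m^2$. Averaging over shifts shows that $\|\int_t^{t+T}\bar q\,\|$ obeys the same bound. Also $\bar q'=(\bar q-q)/\tau$, so $\|\bar q'\|\le2Q/\tau$. It follows that
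\[
\|\bar q(t)\|\le\bar Q:=\|x_{s+m}-x_s\|/T+K\sqrt{E_s/m}\qquad(t\ge0).
\]
Put $\pi_k=\lambda_k\bar q(t_k)$. Then $\|\pi_k\|\le Q$, $\|\pi_k-\pi_{k-1}\|\le(\delta_k+2/\tau)Q$, and
\[
\Psi_k\le\ip{\pi_k}{d_{k+1}-d_k}-\ip{\pi_k}{d_k}+K(\eta+1/\tau)Q\sqrt{E_k}.
\]
Sum the first term by parts. Bound the second by $\frac c2\|d_k\|^2+\frac1{2c}\lambda_k^2\bar Q^2$ and use \eqref{eq:E}. With $\Gamma_{s,n}=\sum_{k=s}^n\lambda_k^2$, we obtain
\[
\sum_{k=s}^n\Psi_k\le\frac c2\EE_{s,n}+\frac{\bar Q^2\Gamma_{s,n}}{2c}+K(E_s+E_n)+K\sum_{k=s}^n\Bigl(\eta+\delta_k+\frac1m\Bigr)(E_s+E_k).
\]
Insert this and \eqref{eq:diss} into \eqref{eq:moving}, whose left side is nonnegative. Take $\eta\le1/m$, and apply \eqref{eq:var} and \eqref{eq:nc} with $\varepsilon=1/m$. Since $n-s+1\le K\Gamma_{s,n}$,
\[
(c^2-K/m)\,\EE_{s,n}\le\Gamma_{s,n}(\bar Q^2+KE_s/m)+K'_mE_s ,
\]
where $K'_m$ also depends on $m$. If $n-s\ge mK'_m$, the last term is at most $K\Gamma_{s,n}E_s/m$, and so
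\begin{equation}\label{eq:sharp}
(c^2-K/m)\,\EE_{s,n}\le\Gamma_{s,n}\Bigl(\frac{\|x_{s+m}-x_s\|}T+K\sqrt{E_s/m}\Bigr)^2 .
\end{equation}

\medskip\noindent\emph{Step 5 (the last iterate).} Fix a large integer $l$ and put $M=l^2$. Take $\eta\le1/(lM)$ so small that \eqref{eq:sharp} applies to all $m\in[M/2,M]$. Counting backwards from $n$, form the blocks of indices $I_j=(n-jM,\,n-(j-1)M]$. Set
\[
\Delta_j=\sum_{k\in I_j}E_k,\qquad A_j=\sum_{i\le j}\Delta_i,\qquad
\gamma_j=\frac1M\Bigl(\sum_{k\in I_j}\lambda_k\Bigr)^2,\qquad G_j=\sum_{i\le j}\gamma_i .
\]
Note that $M/K\le\gamma_j\le M$. We consider $j_0\le j\le j_1$. Here $j_0\ge l$ is fixed so that $(j_0-1)M\ge mK'_m$ for all these $m$. The index $j_1=n/M-O(1)$ is the largest for which $I_j$ consists of large indices.

Choose $s$ among the first $l$ indices of $I_j$, and $s+m$ among the last $l$, so that $E_s,E_{s+m}\le\Delta_j/l$. By Cauchy--Schwarz and \eqref{eq:E},
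\[
\|x_{s+m}-x_s\|^2\le M(1+1/l)\Delta_j .
\]
Also $T\ge\sum_{I_j}\lambda_k-2l\ge(1-K/l)\sqrt{M\gamma_j}$. The square in \eqref{eq:sharp} is therefore at most $(1+Kl^{-1/2})\Delta_j/\gamma_j$.

Within a block $I_i$, the squared deviation of $\lambda_k$ from its mean is at most $\sum_{I_i}\delta_k$. Hence \eqref{eq:var} gives
\[
\Gamma_{s,n}\le G_j+M(1+2\eta jM)\le(1+K/l)G_j .
\]
Since $A_{j-1}\le\EE_{s,n}$, inequality \eqref{eq:sharp} becomes
\[
c^2A_{j-1}\le(1+Kl^{-1/2})\frac{G_j}{\gamma_j}(A_j-A_{j-1}).
\]
Choose $l$ so that $c^2/(1+Kl^{-1/2})\ge2\alpha$. Then $A_j\ge(1+2\alpha\gamma_j/G_j)A_{j-1}$. As $\gamma_j/G_j\le K/j$,
\[
\log(1+2\alpha\gamma_j/G_j)=2\alpha\log(G_j/G_{j-1})+O(j^{-2}).
\]
Summing over $j_0<j\le j_1$ yields
\[
E_n\le A_{j_0}=O(G_{j_1}^{-2\alpha})\sum_kE_k=O(n^{-2\alpha}).
\]
By \eqref{eq:L}, this proves (b).
\end{proof}

\begin{remark}[recovery of the step]
Let $\sum_k\omega_k=\infty$, as for the admissible choice $\omega_k=1/\log(k+2)$. For any $\ell>\limsup_k\ell_k$, eventually $\lambda_k\ge\min\{\lambda_0,\kappa/\ell,(1+\omega_k)\lambda_{k-1}\}$. Hence
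\[
\liminf_k\lambda_k\ge\min\{\lambda_0,\ \kappa/\limsup_k\ell_k\},
\]
whatever cuts occurred earlier.
\end{remark}

\begin{example}[optimality of $1/\sqrt3$]\label{ex:rot}
This is the rotation example of \cite{shehu}. Let $B(x)=ix$ on $C=\mathbb C\cong\mathbb R^2$, with $\beta_k=0$ and $\lambda_0=1/\sqrt3\le\kappa$. The step is constant, and the characteristic roots are $e^{-i\pi/3}$ and $\frac12(1-i/\sqrt3)$. The initial condition $x_{-1}=x_0\ne0$ has a nonzero component along the first root. Thus the iterates do not converge.
\end{example}

The example given in \cite{shehu} in support of a summable filter has $\lambda L=0.6$ and $\beta_k\equiv1/4$. It lies outside the hypotheses of Theorem~\ref{thm:main}.

\section{Geometric growth}\label{sec:geo}
\subsection{Convergence for $\kappa\le1/6$}
\begin{theorem}\label{thm:geo}
Under Assumption~\ref{ass}, let $0<\kappa\le1/6$, $\beta_k\to0$, and $\omega_k\le1/20$ for all large $k$. Then conclusions (a) and (c) of Theorem~\ref{thm:main} hold. Moreover $\res(x_k)=O(k^{-\alpha})$ for some $\alpha>0$, which may depend on the run.
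\end{theorem}
\begin{proof}
Put $W_k=\|d_k\|^2+\frac14\|v_k\|^2$. Add $4\ip{y_k-d_{k+1}}{d_{k+1}}\ge0$ to $\varphi_k$ and maximize over $d_{k+1}$:
\begin{align*}
\varphi_k+W_{k+1}&\le-3\|d_{k+1}\|^2+\ip{6y_k-d_k}{d_{k+1}}-2\ip{y_k}{d_k}+\tfrac14\|d_k\|^2\\
&\le3\|y_k-\tfrac12d_k\|^2-\tfrac5{12}\|d_k\|^2 .
\end{align*}
For large $k$ we have $|\rho_k-\frac12|\le\frac{11}{20}$. By \eqref{eq:y} and $(a+b)^2\le\frac32a^2+3b^2$,
\[
3\|y_k-\tfrac12d_k\|^2\le\tfrac{1089}{800}\|d_k\|^2+\tfrac14\|v_k\|^2+K\eta E_k .
\]
Since $\frac{17}{12}-\frac{1089}{800}>\frac1{20}$, we get $\Phi_k\le-\frac1{20}\|d_k\|^2+W_k-W_{k+1}+K\eta E_k$. No Lipschitz constant has been used. For small $\eta$, \eqref{eq:E} gives
\begin{equation}\label{eq:geo}
\sum_{k=s}^n\Phi_k\le-\tfrac1{40}\EE_{s,n}+KE_s .
\end{equation}

Apply Lemma~\ref{lem:flow} with $p\equiv z\in S$ at one fixed large $s$. Together with \eqref{eq:geo}, it shows that $(x_k)$ is bounded and $\sum_kE_k<\infty$. So $(u_k)$ is bounded too, and \eqref{eq:L} holds for some $L$. Now \eqref{eq:fixed} gives \eqref{eq:master} with $1/40$ in place of $c/2$. Conclusions (a) and (c) follow as in Step~3 above.

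Finally, \eqref{eq:moving} at $\tau=10$, \eqref{eq:geo} and Young's inequality give $\EE_{s,n}\le K_1(n-s+1)E_s$ for all large $s$ and all $n\ge s$. Lemma~\ref{lem:suffix} yields $E_n=O(n^{-1/K_1})$.
\end{proof}

\subsection{Cycles for $\kappa>1/3$}
The next result shows that for $\kappa>1/3$ the number $\eta$ in Theorem~\ref{thm:main} cannot be independent of $L$. A run of deep cuts amplifies the increments, and geometric growth restores the step in time for the run to repeat.

\begin{theorem}\label{thm:cycle}
Let $\kappa>1/3$, $\omega_k\equiv\omega>0$, $\beta_k\equiv0$ and $\lambda_0=1$. There are a finite-dimensional space $C=\HH$, a monotone Lipschitz operator $B$ with $S\ne\emptyset$, and a point $x_0$ for which \eqref{eq:scheme} enters a nonconstant periodic orbit.
\end{theorem}
\begin{proof}
We construct the orbit first and the operator afterwards. Since $\kappa>1/3$, the equation $\zeta^2=\kappa(2\zeta+1)$ has a root $\zeta>1$. Fix $b>0$ with $b\zeta^4<\kappa$. For a large $n$, take an orthonormal basis $\xi,\xi',f,w_4,\dots,w_n$. Put $w_3=\xi$ and $\Pi=\operatorname{span}\{\xi,\xi'\}$.

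Start with $x_0=3\xi$ and $g_0=g_1=\xi$. Then
\begin{equation}\label{eq:state}
x_1=2\xi,\quad x_2=\xi,\quad u_1=\xi,\quad u_2=0,\quad\lambda_1=1 .
\end{equation}

\medskip\noindent\emph{Step 1 (a run of cuts).} For small $\varepsilon\ge0$ we choose increments satisfying
\begin{equation}\label{eq:cut}
\|d_{k+1}-\varepsilon d_k\|=\kappa\|v_k\|\qquad(2\le k\le n+1).
\end{equation}
For $\varepsilon>0$ and these $k$, set $g_k=-\varepsilon^{1-k}d_{k+1}$. Since $v_k=u_k-u_{k-1}$, equation \eqref{eq:cut} says that $\kappa/\ell_k=\varepsilon^{k-1}$. The rule thus selects $\lambda_k=\varepsilon^{k-1}$ and produces these increments. We take
\[
d_k=b(-\zeta)^kf+\vartheta_kw_k\quad(3\le k\le n),\qquad d_{n+1}=-\hat x+a,\qquad d_{n+2}=a'.
\]
Here $x_n=t\xi+\hat x$, with $t=1+\vartheta_3$ and $\hat x\perp\Pi$. The vectors $a,a'\in\Pi$ are defined from two lengths $A'>A/2>0$ by
\[
a=\frac{A^2}{2A'}\,\xi+A\sqrt{1-\frac{A^2}{4A'^2}}\;\xi',\qquad a'=A'\xi-a .
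\]
Thus $\|a\|=A$, $\|a'\|=A'$ and $\ip a{a'}=-A^2/2$. Equations \eqref{eq:cut} determine $\vartheta_3,\dots,\vartheta_n,A,A'$ successively, by taking square roots. We check that they are positive at $\varepsilon=0$, with $A'>A/2$. For fixed $n$ they are then well defined and continuous for small $\varepsilon$.

At $\varepsilon=0$, the choice of $b$ gives $\vartheta_3,\vartheta_4>0$. The choice of $\zeta$ gives
\[
\vartheta_{k+1}^2=\kappa^2(4\vartheta_k^2+\vartheta_{k-1}^2)\qquad(k\ge4).
\]
Since $\kappa^2(4\zeta^2+1)<\zeta^4$, we have $\sum_{k\le n}\vartheta_k=o(\zeta^n)$. Put $X=\|\hat x\|$. As $n\to\infty$,
\[
X\sim\frac{b\zeta^{n+1}}{1+\zeta},\qquad A^2=\kappa^2\|v_n\|^2-X^2\sim(\zeta^2+2\zeta)X^2 .
\]
The $\Pi$-component of $v_{n+1}$ is $2a$. Hence $A'=\kappa\|v_{n+1}\|\ge2\kappa A>A/2$, and $A'=O(X)$.

\medskip\noindent\emph{Step 2 (separation).} We have
\[
u_{n+1}=t\xi+2a-\hat x,\qquad x_{n+2}=(t+A')\xi,\qquad u_{n+2}=t\xi+a+2a' .
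\]
Let $Y=[\xi,x_{n+2}]\cup\{u_{n+2}\}\subset\Pi$. We claim that, at $\varepsilon=0$ and for large $n$,
\begin{equation}\label{eq:sep}
\ip{d_{k+1}}{y-u_k}>0\qquad\bigl(2\le k\le n+1,\ \ y\in Y\cup\{u_2,\dots,u_{k-1}\}\bigr).
\end{equation}

For $k=2$, it suffices that every point of $Y$ has a positive $\xi$-coordinate. This follows from $A'>A/2$.

For $3\le k<n$, only the $f$-coordinate contributes. It vanishes on $Y$ and at $u_2$, and
\[
\ip{u_j}f=\frac b{1+\zeta}\bigl((2\zeta+1)(-\zeta)^j-\zeta^3\bigr)\qquad(3\le j\le n).
\]
These numbers have sign $(-1)^j$ and increase in modulus along each parity. This proves the claim for such $k$.

For $k=n$, the same formula gives $\ip{\hat x}{u_n-y}\ge c_0X^2$ with $c_0>0$ independent of $n$. The remaining term is $\ip a{y-t\xi}\ge-O(X)$. Indeed, the $\Pi$-components of $u_2,\dots,u_n$ are $O(1)$, while $\ip a\xi>0$ and $\ip a{a+2a'}=0$.

For $k=n+1$, the inner product equals $A^2+\ip{a'}{y-t\xi}$. It is $A^2+O(X)$ at $y=\xi,u_2,\dots,u_n$. It equals $A'^2+A^2/2$ at $x_{n+2}$ and $2A'^2+A^2/2$ at $u_{n+2}$. Being affine in $y$, it is positive on the whole segment as well. This proves \eqref{eq:sep}.

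Fix such an $n$, large enough that also $A'>3+1/\omega$. By compactness, these strict inequalities hold uniformly for $\varepsilon$ in some interval $[0,\varepsilon_0]$. Assign the value $g(y)=\xi$ to every $y\in Y$, and $g(u_k)=g_k$ for $2\le k\le n+1$. After decreasing $\varepsilon_0$, every pair in \eqref{eq:sep} satisfies
\begin{equation}\label{eq:mono}
\varepsilon^{k-1}\ip{g(u_k)-g(y)}{u_k-y}=\ip{d_{k+1}}{y-u_k}+O(\varepsilon)>0\qquad(0<\varepsilon\le\varepsilon_0).
\end{equation}

\medskip\noindent\emph{Step 3 (closing the orbit).} From index $n+2$ on, use $g_k=\xi$. The rule gives a step $\lambda_{n+2}=\lambda(\varepsilon)\in(0,(1+\omega)\varepsilon^n]$, which is continuous in $\varepsilon>0$. The following secant slopes vanish, so
\[
x_{n+2+m}=\Bigl(t+A'-\sum_{j=0}^{m-1}\min\{1,(1+\omega)^j\lambda(\varepsilon)\}\Bigr)\xi .
\]
Choose $m$ so that the coefficient is below $1$ at $\varepsilon=\varepsilon_0$. Its limit as $\varepsilon\downarrow0$ exceeds $1$. By continuity, some $\varepsilon\in(0,\varepsilon_0)$ gives $x_N=\xi$, where $N=n+2+m$.

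The steps in this phase are nondecreasing. Those smaller than $1$ sum to less than $1+1/\omega$, whereas the total exceeds $3+1/\omega$. Hence the last two steps equal $1$. For $n+2<k<N$, the point $u_k=x_k-\lambda_{k-1}\xi$ lies between $x_{k+1}$ and $x_k$, and thus in $Y$. So do $u_0$ and $u_1$. All the values used therefore agree with $g$, and at time $N$ the state \eqref{eq:state} recurs.

\medskip\noindent\emph{Step 4 (extension).} Only finitely many points are queried. By \eqref{eq:mono}, any two of them with different values of $g$ form a strictly monotone pair. Hence, for a large $L$, all pairs of queried points satisfy
\[
\|g(u)-g(u')\|^2\le L\ip{g(u)-g(u')}{u-u'}.
\]
Equivalently, $u\mapsto u-\frac2Lg(u)$ is nonexpansive on these points. By Kirszbraun's theorem \cite{kirszbraun}, a nonexpansive map on a subset of a Euclidean space extends nonexpansively to the whole space. Compose such an extension with the projection onto the convex hull of the finitely many prescribed values, and call the result $R$. Then $B=\frac L2(I-R)$ is monotone and $L$-Lipschitz, and it agrees with $g$ at the queried points. By Brouwer's theorem $R$ has a fixed point, so $S\ne\emptyset$.
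\end{proof}

\section{Discussion and open problems}\label{sec:disc}
\paragraph{The safeguard.} For unconstrained problems and vanishing parameters, Theorem~\ref{thm:main} and Example~\ref{ex:rot} identify the admissible range exactly. With constraints, we only locate the threshold in $[1/2,1/\sqrt3]$. For a fixed growth factor that works for every $L$, Theorems~\ref{thm:geo} and~\ref{thm:cycle} locate it in $[1/6,1/3]$.

\paragraph{Rates.} We do not claim that the exponent $c^2/2$ is optimal, and we have not proved $O(k^{-1/2})$ for any fixed $\kappa$. The rates are asymptotic. Their constants depend on $\lambda_0L$ and on the initial part of the run, before $\omega_k$ and $\beta_k$ fall below $\eta$.

\begin{thebibliography}{99}\small
\bibitem{bc} H.~H. Bauschke, P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
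\bibitem{cai} Y. Cai, W. Zheng, Accelerated single-call methods for constrained min-max optimization, ICLR, 2023.
\bibitem{chang} X. Chang, J. Li, J. Yang, Averaged proximal reflected gradient method for monotone variational inequalities, arXiv:2609.06409.
\bibitem{kirszbraun} M.~D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, \emph{Fund. Math.} 22 (1934).
\bibitem{kobayashi} Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, \emph{J. Math. Soc. Japan} 27 (1975).
\bibitem{mainge} P.-E. Maing\'e, M.~L. Gobinddass, Convergence of one-step projected gradient methods for variational inequalities, \emph{J. Optim. Theory Appl.} 171 (2016).
\bibitem{mal15} Y. Malitsky, Projected reflected gradient methods for monotone variational inequalities, \emph{SIAM J. Optim.} 25 (2015).
\bibitem{mal20} Y. Malitsky, Golden ratio algorithms for variational inequalities, \emph{Math. Program.} 184 (2020).
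\bibitem{ntv} N.~H. Nguyen, T.~Q. Trinh, P.~T. Vuong, preprint on the optimal step-size bound for Popov's algorithm (cited from memory; not used in the proofs).
\bibitem{ou} H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.
\bibitem{shamir} O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, ICML, 2013.
\bibitem{shehu} Y. Shehu, A parameter-free adaptive reflected gradient method for monotone variational inequalities, arXiv:2609.18355.
\bibitem{shen} L. Shen, F. K{\i}l{\i}n\c{c}-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662.
\bibitem{soe} S. Soe, M.~K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.
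\bibitem{yang} J. Yang, H. Liu, A modified projected gradient method for monotone variational inequalities, \emph{J. Optim. Theory Appl.} 179 (2018).
\end{thebibliography}
\end{document}
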